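# Integration from a characteristic function: optimal algorithms, heavy tails, and the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multivariate distributions are accessible only through their characteristic functions. We determine how many values of a characteristic function are needed to compute an expectation. For every Lipschitz integrand with polynomial decay, the optimal error after $n$ evaluations equals a $K$-functional between the uniform norm and the Wiener norm, up to a factor $\sqrt d$ and logarithms. The upper bound requires no assumption on the distribution. The lower bound covers all adaptive randomized algorithms, with exact evaluations at complex arguments. For the distribution function and for the put option on the maximum of $d$ assets, we show that the optimal number of evaluations is $(\log L)^{\Theta(\sqrt{d\log(1/\varepsilon)})}$, where $\varepsilon$ is the accuracy and $L$ is the range of the distribution. Thus exponential cost in $d$ can be avoided, but polynomial cost is impossible. The obstruction persists for infinitely divisible laws whose Markov chain in the Fourier domain mixes in constant time and, at finite precision, for stable laws of every index $\alpha<2$.

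## Introduction

Stable laws and the marginals of Lévy processes usually have an explicit characteristic function and an intractable density. Belomestny and Iosipoi (2019) proposed to integrate against such a law by combining Parseval's identity with a Markov chain whose target is proportional to the modulus of the characteristic function. They showed that this chain can be geometrically ergodic for heavy tailed laws, and they applied it to a put option on the maximum of $d$ assets. Behind their method lies a basic question: which high-dimensional expectations can be computed from a moderate number of values of the characteristic function?

Subsequent work has produced a variety of schemes. The damped COS method of Junike and Stier (2025) converges rapidly, but uses a grid of size exponential in $d$. Bayer et al. (2024) apply quasi-Monte Carlo in the Fourier domain, with transformations adapted to the model. Arenstein and Kastoryano (2026) and Schaap and Fang (2026) exploit low tensor rank, and Brück (2024) trains a sampler on the characteristic function. We are not aware of a lower bound that applies to all methods, or of an earlier worst-case guarantee for this option that is subexponential in $d$.

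In this paper we answer the question in three steps. Theorem 1 identifies the optimal error for each individual integrand. It implies that polynomially many evaluations suffice exactly when the integrand can be uniformly approximated by functions of polynomial Wiener norm. Theorem 2 shows that, for the distribution function and for the put on the maximum, the logarithm of the optimal number of evaluations has the exact order
$$\sqrt{d\log(1/\varepsilon)}\;\log\log L .$$
For the hard distributions in this theorem the Fourier-domain chain mixes in constant time, so no improvement of ergodicity can remove the obstruction. Theorem 3 gives a corresponding lower bound for stable laws.

Several ingredients come from other fields. Sampling the frequencies of a function of bounded Wiener norm is the method of Maurey and Barron (1993). Recovering such functions from random values is a theme of compressed sensing, see Rudelson and Vershynin (2008). Krieg (2023) and Dick et al. (2024) study recovery and integration in subspaces of the Wiener algebra, with respect to Lebesgue measure on the cube. The exponent $\sqrt{d\log(1/\varepsilon)}$ originates in approximate inclusion-exclusion, see Linial and Nisan (1990), Kahn et al. (1996) and Buhrman et al. (1999). Converting a degree bound into a spectral bound is the idea of Razborov (2003) and Sherstov (2011) for set disjointness.

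The main new difficulty is that an exact value of a characteristic function can carry unlimited information. Nearby frequencies reveal derivatives, and damping magnifies small differences. Two laws with uniformly close characteristic functions therefore give no lower bound by themselves. We construct a small random positive measure that hides their difference from every algorithm.

Section 1 sets up the problem and states the general result. Section 2 describes the algorithm and Section 3 proves the lower bound. Section 4 treats distribution functions, options and stable laws, and Section 5 comments on the scope of the results.

## 1. General framework

For a finite measure $\sigma$ on $\mathbb R^d$ we write $\sigma(f)=\int f\,d\sigma$ and $\widehat\sigma(u)=\int e^{i\langle u,x\rangle}\sigma(dx)$. The total variation norm is $\|\sigma\|$, and $\sigma=\sigma_+-\sigma_-$ is the Jordan decomposition. Throughout, $|x|=\max_i|x_i|$, and inequalities between vectors are coordinatewise. The letters $c,C$ denote positive absolute constants which may change from line to line.

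Our aim is to compute $\mu(g)$ for a known function $g$ and an unknown probability measure $\mu$. An *algorithm* evaluates $\widehat\mu$ exactly at no more than $n$ points. It may choose them adaptively and at random, and its other computations are free. It has *error* $\varepsilon$ on a class of laws if, for each $\mu$ in the class, its output is within $\varepsilon$ of $\mu(g)$ with probability at least $2/3$.

Let $e_n(g)$ be the infimum of the errors attainable on the class of all laws, with evaluations in $\mathbb R^d$. Let $e_n^*(g)$ be the same quantity for finitely supported laws, with evaluations allowed anywhere in $\mathbb C^d$. Then $e_n^*(g)\le e_n(g)$.

If $h=\widehat m$ for a finite complex measure $m$, its *Wiener norm* is $\|h\|_A=\|m\|$. This norm is submultiplicative and dominates the uniform norm. Put
$$K(t,g)=\inf_h\big\{\|g-h\|_\infty+t\|h\|_A\big\}.$$

**Theorem 1.** *Let $g:\mathbb R^d\to\mathbb R$ and $B\ge1$ satisfy*
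$$\|g\|_\infty=1,\qquad |g(x)-g(y)|\le B|x-y|,\qquad |g(x)|\le B/|x|.$$
*For $n\ge1$ put $\ell=\log(3Bdn)$.*

- *(Upper bound)* $\ e_n(g)\le C\,d^{1/2}\ell^{3/2}\,K(1/n,g)$.
- *(Lower bound)* $\ e_n^*(g)\ge c\,d^{-1/2}\ell^{-5/2}\,K(1/n,g)$.

**Remark 1.** Consider integrands $g_d$ for which $\log B$ is polynomial in $d$. By Theorem 1, error $\varepsilon$ is attainable with $\mathrm{poly}(d,1/\varepsilon)$ evaluations if and only if $g_d$ has uniform $\varepsilon$-approximations of Wiener norm $\mathrm{poly}(d,1/\varepsilon)$.

**Remark 2.** The triangle inequality gives $K(1/n,g)\ge1/n$, with equality if $g$ is positive definite. An example is the product of hyperbolic secants used by Belomestny and Iosipoi (2019). For such $g$ the optimal rate is $n^{-1}$ up to logarithms, which improves on the Monte Carlo rate $n^{-1/2}$.

We will often use the set $Q_R=\{x\in\mathbb Z^d:|x|<R\}$ and the cutoff
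$$\chi_R(x)=\prod_{i=1}^d(1-|x_i|/R)_+ .$$
It satisfies $\widehat\chi_R\ge0$, $\|\chi_R\|_A=1$ and $1-\chi_R(x)\le d|x|/R$.

## 2. An optimal algorithm in the Fourier domain

### 2.1. A sampling inequality

The following lemma is a one-sided restricted isometry inequality. Its proof is the margin argument of Schapire et al. (1998).

**Lemma 1.** *Let $R\ge2$ and $M\ge16$, and let $x_1,\dots,x_M$ be independent with law $\gamma$ on $Q_R$. With probability at least $1-M^{-2}$, every $f$ of finite Wiener norm satisfies*
$$\gamma(|f|^2)\le\frac CM\sum_{k=1}^M|f(x_k)|^2+\frac{Cd\log(dRM)\log^2M}{M}\,\|f\|_A^2 .$$

*Proof.* Assume $\|f\|_A=1$. On $\mathbb Z^d$ we can write $f(x)=\mathsf Ee^{i(\vartheta+\langle u,x\rangle)}$ with a random $(\vartheta,u)\in[0,2\pi)^{d+1}$. Rounding all coordinates down to multiples of $1/(dRM)$ changes $f$ on $Q_R$ by at most $1/M$. The rounded exponentials belong to a fixed family $\mathcal D$ with $\log|\mathcal D|\le Cd\log(dRM)$.

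Let $\lambda\in[M^{-1/2},1]$ be a power of $2$. Let $f'$ be the average of $N_\lambda=\lceil C\lambda^{-2}\log M\rceil$ independent rounded exponentials. By Hoeffding's inequality, $\mathsf P(|f'(x)-f(x)|>\lambda)\le1/M$ for each $x\in Q_R$.

Let $\gamma'$ be the empirical law of the sample. For a fixed set $E$, Chernoff's inequality gives $\gamma(E)\le2\gamma'(E)+8s/M$ with probability at least $1-e^{-s}$. Take $s_\lambda=N_\lambda\log|\mathcal D|+3\log M$. With probability at least $1-M^{-2}$, the inequality then holds for $E=\{|f'|>2\lambda\}$, for all $\lambda$ and all averages $f'$ of $N_\lambda$ members of $\mathcal D$. Taking the expectation over $f'$ yields
$$\gamma(|f|>3\lambda)\le2\gamma'(|f|>\lambda)+(3+8s_\lambda)/M .$$
Multiply by $\lambda^2$ and sum over $\lambda$. The claim follows from
$$|f|^2\le \frac{36}M+36\sum_\lambda\lambda^2\mathbf 1_{\{|f|>3\lambda\}},\qquad \sum_\lambda\lambda^2\mathbf 1_{\{|f|>\lambda\}}\le2|f|^2 .\qquad\square$$

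### 2.2. The two-stage estimator

Consider a trigonometric polynomial $H(x)=\sum_{k\in Q_N}c_ke^{i\langle u_k,x\rangle}$ with $u_k=2\pi k/P$. Put $A=\sum|c_k|$ and $\gamma(k)=|c_k|/A$. We fit a law to one half of the data and use it as a control variate for the other half.

> **Algorithm 1.** Estimation of $\mu(H)$ from $2M$ evaluations.
> 1. Draw $k_1,\dots,k_{2M}$ independently from $\gamma$ and evaluate $\widehat\mu(u_{k_j})$.
> 2. Using only the first $M$ draws, choose a finitely supported law $\mu'$ with $\widehat{\mu'}(u_{k_j})=\widehat\mu(u_{k_j})$ for $j\le M$.
> 3. Return the real part of
> $$\mu'(H)+\frac AM\sum_{j=M+1}^{2M}\frac{c_{k_j}}{|c_{k_j}|}\big(\widehat\mu(u_{k_j})-\widehat{\mu'}(u_{k_j})\big).$$

The law $\mu'$ exists by Carathéodory's theorem. The function $f(k)=\widehat\mu(u_k)-\widehat{\mu'}(u_k)$ has Wiener norm at most $2$ and vanishes at $k_1,\dots,k_M$. Given these points, the estimator is unbiased and has variance at most $A^2\gamma(|f|^2)/M$. By Lemma 1, its root mean square error is at most
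$$CA\sqrt{d\log(dNM)}\;\frac{\log M}{M}.\tag{1}$$

*Proof of the upper bound in Theorem 1.* Write $K=K(1/n,g)\ge1/n$. For $n<32$ the output $0$ suffices. Otherwise choose $h$ with $\|g-h\|_\infty+\|h\|_A/n\le2K$. Put $R=Bdn$, so that $\|g-g\chi_R\|_\infty\le1/n$. Draw $P$ uniformly from $[6Rn,12Rn]$. Let $g_P$ and $h_P$ be the $P\mathbb Z^d$-periodizations of $g\chi_R$ and $h\chi_R$.

The random period takes care of arbitrarily heavy tails. Fix $x$ and let $y=|x|$. If $g_P(x)\ne(g\chi_R)(x)$, then $y\ge5R$ and $|y-jP|<R$ for some integer $j\ge1$. Each $j$ confines $P$ to an interval of length $2R/j$. The possible values of $j$ lie in an interval whose endpoints have ratio at most $3$, so these lengths sum to at most $6R$. The event therefore has probability at most $1/n$. Hence, for every $\mu$,
$$\mathsf E|\mu(g_P)-\mu(g)|\le2/n .$$

The translates in the periodization have disjoint supports, so $\|g_P-h_P\|_\infty\le\|g-h\|_\infty$. If $h=\widehat m$, the Fourier coefficients of $h_P$ are $\int P^{-d}\widehat\chi_R(u-u_k)\,m(du)$. Poisson summation gives $\sum_kP^{-d}\widehat\chi_R(u-u_k)=1$. Hence the absolute values of the coefficients sum to at most $\|h\|_A$.

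Let $H$ be the product Fejér mean of $h_P$ of order $N=\lceil(BdPn)^2\rceil$. The function $g_P$ is $2B$-Lipschitz, and the mean of $|x|$ under the Fejér kernel is at most $CdP/\sqrt N$. Thus
$$\|H-g_P\|_\infty\le\|g-h\|_\infty+C/n,\qquad A\le\|h\|_A,\qquad\log N\le C\ell .$$
Apply Algorithm 1 with $M=\lfloor n/2\rfloor$, returning $0$ if $H=0$. By (1), the mean absolute error for $\mu(g)$ is at most $C\sqrt d\,\ell^{3/2}K$. Markov's inequality completes the proof. $\square$

## 3. Lower bounds for adaptive algorithms

Let $\mathcal E_r$ be the set of functions $\sum_{j=1}^rc_je^{i\langle z_j,x\rangle}$ with $c_j\in\mathbb C$ and $z_j\in\mathbb C^d$. We impose no bound on the coefficients and no separation of the frequencies.

### 3.1. Exponential sums

For an integer $R\ge2$, let $\gamma_R$ be the law on $Q_R$ with weights $R^{-d}\chi_R$. It is the law of the difference of two independent uniform points of $\{1,\dots,R\}^d$. The next lemma uses the comparison between rank and trace norm familiar from communication complexity, see Lee and Shraibman (2009).

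**Lemma 2.** *If $h\in\mathcal E_r$, then $\chi_Rh$ agrees on $\mathbb Z^d$ with a function $f$ such that $\|f\|_A^2\le r\,\gamma_R(|h|^2)$. In particular, every finite signed measure $\sigma$ on $\mathbb Z^d$ satisfies*
$$|\sigma(\chi_Rh)|^2\le r\,\|\widehat\sigma\|_\infty^2\,\gamma_R(|h|^2),\tag{2}$$
*where the supremum is over real frequencies.*

*Proof.* Consider the matrix with entries $R^{-d}h(x-y)$, where $x,y\in\{1,\dots,R\}^d$. It has rank at most $r$ and squared Hilbert–Schmidt norm $\gamma_R(|h|^2)$. Its singular value decomposition $\sum_js_ja_jb_j^*$ therefore satisfies $(\sum_js_j)^2\le r\gamma_R(|h|^2)$. Summing the entries with $x-y=v$ gives
$$\chi_R(v)h(v)=\sum_js_j\sum_ya_j(y+v)\overline{b_j(y)} .$$
Each inner sum is a convolution of two unit vectors of $\ell^2(\mathbb Z^d)$. By the Plancherel and Cauchy–Schwarz inequalities, it is the Fourier transform of a measure of norm at most $1$. $\square$

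**Lemma 3.** *For integers $r,R\ge2$ there are $R'\le CdR\log(dr)$ and $S\subset Q_{R'}$ with $|S|\le Cr^3d^2\log R'$ such that*
$$\max_{Q_R}|h|\le r\max_S|h|\qquad\text{for all }h\in\mathcal E_r .$$

*Proof.* Let $x$ maximize $|h|$ on $Q_R$. We may assume $|h(x)|=r$. Let $y_0,\dots,y_r\in\mathbb Z^d$ be independent, with weights proportional to $\exp(-\|y\|_1/(dR))$.

The $r+1$ translates $h(\cdot+y_i)$ are linearly dependent. Take a nontrivial relation whose coefficient of largest modulus has index $j$, and evaluate it at $x-y_j$. This gives $|h(x+y_i-y_j)|\ge1$ for some $i\ne j$. By symmetry, $Y=y_0-y_1$ satisfies
$$\mathsf P(|h(x+Y)|\ge1)\ge\frac1{r(r+1)} .$$
A shift by $x$ changes the weights of $Y$ by a factor of at most $e$. Moreover, $\mathsf P(|Y|\ge R')\le4de^{-R'/(2dR)}$. With $R'=\lceil2dR\log(48dr^2)\rceil$, the set
$$E_h=\{y\in Q_{R'}:|h(y)|\ge1\}$$
thus satisfies $\mathsf P(Y\in E_h)\ge1/(12r^2)$.

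We now count these sets. On $Q_{R'}$ we can write $h(y)=\sum_jc_j\prod_i\zeta_{ji}^{\,y_i+R'}$. For each $y$, the quantity $|h(y)|^2-1$ is a polynomial of degree at most $CdR'$ in $2r(d+1)$ real parameters. By Warren's theorem, $m$ real polynomials of degree at most $D$ in $k\ge2$ variables have at most $(50Dm)^k$ sign patterns, see Matoušek (2002, Theorem 6.2.1). Hence there are at most $\exp(Crd^2\log R')$ sets $E_h$.

By a union bound, $Cr^3d^2\log R'$ independent copies of $Y$ meet, with positive probability, every such set of probability at least $1/(12r^2)$. Let $S$ consist of the copies that lie in $Q_{R'}$. $\square$

### 3.2. Hiding a signed measure

We call two random finitely supported measures *$n$-indistinguishable* if, for every algorithm making $n$ complex evaluations of the Fourier transform, the two output laws are within total variation distance $1/10$. In that case no such algorithm can estimate a quantity with error $\varepsilon$ if its possible values in one case exceed those in the other by more than $2\varepsilon$. The use of Gaussian priors for such bounds is classical, see Heinrich (1992).

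**Lemma 4.** *Let $\sigma$ be a finitely supported signed measure. Suppose that points $x_1,\dots,x_M$ and numbers $a_k>0$ satisfy*
$$|\sigma(h)|^2\le\sum_{k=1}^Ma_k^2|h(x_k)|^2\qquad\text{for all }h\in\mathcal E_{2n}.\tag{3}$$
*Then there is a random measure $\xi=\sum_kw_k\delta_{x_k}$, with $0<w_k\le Ca_k\sqrt{\log(2M)}$, such that $\sigma_++\xi$ and $\sigma_-+\xi$ are $n$-indistinguishable.*

*Proof.* First take $w_k=10a_k(2b+Z_k)$, where the $Z_k$ are independent standard normal variables and $b=\sqrt{2\log(100M)}$. Fix the internal randomness of the algorithm. An evaluation at $z$ returns the integrals of the real and imaginary parts of $e^{i\langle z,x\rangle}$. Along any run, these real functions span a space contained in $\mathcal E_{2n}$.

Orthogonalize them successively for the semi-inner product $(f,h)=100\sum_ka_k^2f(x_k)h(x_k)$. This gives functions $h_j$ of norm $0$ or $1$, each determined by the earlier answers. Their integrals carry the same information as the original answers.

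If $h_j$ has norm $0$, then $\xi(h_j)=0$, and $\sigma(h_j)=0$ by (3). The answer is then the same under both hypotheses. If $h_j$ has norm $1$, then given the past the answer is normal with variance $1$, and its two means differ by $\sigma(h_j)$. The Kullback–Leibler divergence between the two transcripts is therefore $\frac12\mathsf E\sum_j\sigma(h_j)^2$.

Applying (3) to $h=\sum_j\sigma(h_j)h_j$ shows that $\sum_j\sigma(h_j)^2\le1/100$ on every run. By Pinsker's inequality, the total variation distance is at most $1/20$. Finally, clip the $Z_k$ to $[-b,b]$. This changes each of the two laws by at most $1/50$. $\square$

### 3.3. Proof of the lower bound in Theorem 1

Replace $g(x)$ by $g(x/(8Bn))$. This changes neither $e_n^*(g)$ nor $K=K(1/n,g)$. Now $g$ is $1/(8n)$-Lipschitz and $|g(x)|\le8B^2n/|x|$.

*Step 1: a dual measure.* The functional $K(1/n,\cdot)$ is a seminorm on $C_0(\mathbb R^d)$, dominated by the uniform norm. The Hahn–Banach theorem gives a measure $\sigma_0$ with $\sigma_0(g)=K$ and $|\sigma_0(f)|\le K(1/n,f)$ for all $f\in C_0(\mathbb R^d)$. Thus $\|\sigma_0\|\le1$. Testing on $e^{i\langle u,x\rangle}\chi_R(x)$ and letting $R\to\infty$ gives $\|\widehat\sigma_0\|_\infty\le1/n$. These properties survive taking the real part, so we assume that $\sigma_0$ is real.

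Define $\sigma_1$ on $\mathbb Z^d$ by $\sigma_1(\{k\})=\sigma_0(\chi_1(\cdot-k))$. The translates of $\chi_1$ form a partition of unity, so $\|\sigma_1\|\le1$ and $\sigma_1(g)\ge K-1/(8n)$. By Poisson summation,
$$\sum_ke^{i\langle u,k\rangle}\chi_1(x-k)=\sum_j\widehat\chi_1(u+2\pi j)\,e^{i\langle u+2\pi j,x\rangle}.$$
The coefficients on the right are nonnegative and sum to $1$. Hence $\|\widehat\sigma_1\|_\infty\le1/n$.

Let $D$ be a large absolute constant and put
$$R_j=(2d)^j\lceil e^{D\ell}\rceil,\qquad m=\lceil D\ell\rceil,\qquad M=\lceil D^2nd\ell^4\rceil .$$
For large $D$, the number $e^{D\ell/2}$ exceeds any fixed polynomial in $D,B,d,n$. In particular $\sigma=\chi_{R_0}\sigma_1$ satisfies $\sigma(g)\ge K-1/(4n)\ge3K/4$.

*Step 2: sampling on many scales.* Let $r=2n+2$. For $h\in\mathcal E_r$ put $I_j=\gamma_{R_j}(|h|^2)$. By (2), $|\sigma(h)|^2\le4I_0/n$.

For each $j<m$, fix a sample $x_{j1},\dots,x_{jM}$ from $\gamma_{R_j}$ that satisfies Lemma 1 and has all $|x_{jk}|\ge\sqrt{R_0}$. This is possible because the second condition fails with probability at most $3M/\sqrt{R_0}\le1/2$.

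On $Q_{R_j}$ we have $1/2\le\chi_{R_{j+1}}\le1$. Lemmas 1 and 2, applied to $\chi_{R_{j+1}}h$, give
$$I_j\le\frac CM\sum_k|h(x_{jk})|^2+\frac{Cnd\log(dR_jM)\log^2M}{M}\,I_{j+1}.$$
Since $\log(dR_jM)\le CD\ell^2$ and $\log M\le C\ell\log D$, the last coefficient is at most $1/4$ for large $D$. Iterate this inequality, and bound $I_m$ using the set $S$ given by Lemma 3 for $R_m$. We obtain
$$|\sigma(h)|^2\le\frac C{nM}\sum_{j<m}4^{-j}\sum_k|h(x_{jk})|^2+Cn4^{-m}\sum_{x\in S}|h(x)|^2 .$$

*Step 3: conclusion.* This is (3) for $n+1$ evaluations. The numbers $a_k$ attached to the points $x_{jk}$ sum to at most $C\sqrt{M/n}$. Those attached to $S$ sum to at most $C\sqrt n\,|S|e^{-D\ell/2}$. For large $D$, the measure $\xi$ of Lemma 4 therefore satisfies
$$\|\xi\|\le CD^2\sqrt d\,\ell^{5/2},\qquad\xi(|g|)\le\frac1{8n}\le\frac K8 .$$
The second bound uses $|g(x_{jk})|\le8B^2n\,e^{-D\ell/2}$.

The measures $\nu_\pm=\sigma_\pm+\xi$ are $(n+1)$-indistinguishable. Every possible value of $\nu_+(g)$ exceeds every possible value of $\nu_-(g)$ by at least $K/2$. Now take an algorithm with error $\varepsilon$ on finitely supported laws. After one extra evaluation at $0$, we can run it on $\nu_\pm/\|\nu_\pm\|$ and estimate $\nu_\pm(g)$ with error $C\varepsilon D^2\sqrt d\,\ell^{5/2}$. This error must be at least $K/4$, which proves the claim. $\square$

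## 4. Examples

We consider the two integrands
$$g(x)=\mathbf 1_{\{x\le0\}}\qquad\text{and}\qquad g(x)=\big(1-e^{\max_ix_i}\big)_+ .\tag{4}$$
Up to translation and scaling, they give the distribution function at any point and the put on the maximum with any strike. They do not decay, so we restrict the range of the law. Let $\mathcal P(L,\varepsilon)$ be the class of laws with $\mu(|x|>L)\le\varepsilon/10$ whose coordinate marginals have densities bounded by $L$. The dependence between the coordinates is arbitrary. For marginals with bounded densities and a bounded moment of some positive order, $L$ can be taken polynomial in $d/\varepsilon$.

### 4.1. A hard pair of measures

**Proposition 1.** *Let $\rho\ge2$ and let $1\le W\le e^{\rho^2}$ be an integer. Let $\omega$ and $\omega+\beta$ be probability measures on $\{-W,\dots,0\}$ and $\{-W,\dots,W\}$ respectively, such that*
$$\kappa:=\beta(\{1,\dots,W\})\ge1/16,\qquad|\widehat\omega|+\rho|\widehat\beta|\le1\ \text{ on }\mathbb R.\tag{5}$$
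*Let $e^{-cd}\le\eta\le c$.*

- *(Signal) There is a signed measure $w$ on $[0,1]$ of total mass zero, with $\|w\|\le1$, such that $\sigma=\int(\omega+s\beta)^{\otimes d}\,w(ds)$ satisfies $\sigma(x\not\le0)\ge\eta$.*
- *(Noise) There are random measures $\nu_\pm\ge0$ on $\{x\in\mathbb Z^d:|x|\le W(d\rho/\eta)^C\}$ that are $n$-indistinguishable for $n\le\rho^{c\sqrt{d\log(1/\eta)}}$ and always satisfy*
$$\int(1+|x|/W)^2\,|\nu_\pm-\sigma_\pm|(dx)\le\eta/16.\tag{6}$$

*Proof.* Let $S_m$ be a random walk whose steps are $\pm1$ with probability $\kappa/4$ each, and $0$ otherwise. By symmetry and the Paley–Zygmund inequality, $\mathsf P(S_m\ge c\sqrt m)\ge c$ for all $m\ge1$. Splitting $d$ steps into $j\le d$ nearly equal blocks gives $\mathsf P(S_d\ge c\sqrt{dj})\ge c^j$. Take $j$ to be a small multiple of $\log(1/\eta)$. For an absolute constant $c_1$ we get
$$\mathsf P(|S_d|\ge2k)\ge4\eta,\qquad k=\big\lfloor c_1\sqrt{d\log(1/\eta)}\big\rfloor .$$

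Let $V_k$ be the de la Vallée Poussin kernel, regarded as a measure on the circle. Its norm is at most $3$. Its Fourier coefficients $v_m$ lie in $[0,1]$, equal $1$ for $|m|\le k$, and vanish for $|m|\ge2k$. Let $w$ be the image of $(V_k-\delta_0)/4$ under $s=\sin^2(\theta/2)$. Then $\|w\|\le1$, and $w$ annihilates polynomials of degree at most $k$. Since $(1-\kappa s)^d=\mathsf Ee^{i\theta S_d}$,
$$\sigma(x\not\le0)=-\int(1-\kappa s)^d\,w(ds)=\tfrac14\mathsf E(1-v_{S_d})\ge\eta .$$

For real $u$, the polynomial $s\mapsto\prod_i(\widehat\omega(u_i)+s\widehat\beta(u_i))$ is bounded by $1$ on the complex disc $|s|\le\rho$, by (5). Its $j$-th coefficient therefore has modulus at most $\rho^{-j}$. Hence
$$\|\widehat\sigma\|_\infty\le\sum_{j>k}\rho^{-j}\le\rho^{-k}.$$

Put $R=\lceil128dW/\eta\rceil$ and $n=\lfloor\rho^{c_2k}\rfloor$, with a small absolute constant $c_2$. Lemmas 2 and 3 give
$$|(\chi_R\sigma)(h)|\le\rho^{-k}(2n)^{3/2}\max_S|h|,\qquad h\in\mathcal E_{2n},$$
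where $S\subset Q_{R'}$ and $R'\le W(d\rho/\eta)^C$. Apply Lemma 4 to $\chi_R\sigma$ and set $\nu_\pm=\chi_R\sigma_\pm+\xi$.

The cutoff contributes at most $4dW/R\le\eta/32$ to (6). Since $\log W\le\rho^2$, the contribution of $\xi$ is at most
$$\rho^{-k}(nd\rho/\eta)^C\le\rho^{-k/2}(d\rho/\eta)^C$$
if $c_2$ is small. This is at most $\eta/32$ once $k$ exceeds a large multiple of $\log(d/\eta)$. That holds throughout the range $e^{-cd}\le\eta\le c$ if $c$ is small enough. $\square$

### 4.2. Distribution functions and the put on the maximum

**Theorem 2.** *Let $g$ be either function in (4), let $e^{-cd}\le\varepsilon\le c$, and let $L\ge(d/\varepsilon)^C$.*

- *(Upper bound) An explicit nonadaptive algorithm has error $\varepsilon$ on $\mathcal P(L,\varepsilon)$ and uses at most $(\log L)^{C\sqrt{d\log(1/\varepsilon)}}$ real evaluations.*
- *(Lower bound) Every algorithm with error $\varepsilon$ on $\mathcal P(L,\varepsilon)$ needs at least $(\log L)^{c\sqrt{d\log(1/\varepsilon)}}$ evaluations. This remains true if complex evaluations are allowed and the class is restricted to infinitely divisible laws with finitely supported Lévy measure whose density $p\propto|\widehat\mu|$ is within a factor $2$ of the standard normal density.*

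*Proof of the upper bound.* We first build a polynomial of the type used by Buhrman et al. (1999) and Sherstov (2020). Let $r=\lceil\log_2(10/\varepsilon)\rceil\le d$ and $m=\lceil\sqrt{d/r}\rceil$. For $1\le j\le d$, define $\theta_j\in(0,\pi]$ by $\cos\theta_j=1-2j/d$, and let $m_j=\lceil\pi/(2\theta_j)\rceil$. Then $\cos(m_j\theta_j)\le0$ and $m_j\le1+\sqrt{d/j}$. Put
$$q(\cos\theta)=\left(\frac{\sin((2m+1)\theta/2)}{(2m+1)\sin(\theta/2)}\right)^{r}\ \prod_{j=1}^r\frac{\cos(m_j\theta)-\cos(m_j\theta_j)}{1-\cos(m_j\theta_j)} .$$
The polynomial $q$ has degree $k\le C\sqrt{dr}$. Every factor has nonnegative Fourier coefficients summing to $1$, so $q$ is a convex combination of Chebyshev polynomials. Thus $q(1)=1$, $|q|\le1$ on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^k$.

Moreover, $|q(1-2j/d)|\le2^{-r}$ for $1\le j\le d$. Indeed, for $j\le r$ the product vanishes. For $j>r$ the first quotient has modulus at most $1/2$, because $\sin(\theta_j/2)=\sqrt{j/d}$.

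Let $\delta=\varepsilon/(20dL)$. Take the $8L$-periodic square wave equal to $1$ on $(-4L,0]$ and to $-1$ on $(0,4L]$, and convolve it with the uniform law on $[0,\delta]$. The result $f$ satisfies $|f|\le1$, equals $1$ on $[-2L,0]$, and equals $-1$ on $[\delta,2L]$. It has mean zero, and its $j$-th Fourier coefficient is at most $C|j|^{-1}\min(1,L/(|j|\delta))$ in modulus. Hence $\|f\|_A\le C\log L$.

Both integrands have the form $g(x)=\mathsf P(\max_ix_i\le T)$, where $T=0$ or $-T$ is standard exponential. Define
$$h(x)=\mathsf E\,q\Big(\frac1d\sum_{i=1}^df(x_i-T)\Big).$$
Suppose that $|x|\le L$, $T\ge-L$, and no $x_i-T$ lies in $(0,\delta)$. Then the argument of $q$ is $1-2j/d$, where $j$ counts the coordinates exceeding $T$. For $\mu\in\mathcal P(L,\varepsilon)$ it follows that
$$|\mu(g)-\mu(h)|\le2^{-r}+2\big(\varepsilon/10+e^{-L}+dL\delta\big)\le\varepsilon/2 .$$

Expanding $q$ into monomials and $f$ into its Fourier series writes $h$ explicitly as a superposition of exponentials of total absolute weight $A\le(C\log L)^k$. Sample frequencies in proportion to these absolute weights. Each evaluation then gives an unbiased estimate of $\mu(h)$ of modulus at most $A$. By Chebyshev's inequality, $\lceil12A^2/\varepsilon^2\rceil$ evaluations suffice. Since $\log(1/\varepsilon)\le\sqrt{d\log(1/\varepsilon)}$, this is the claimed bound.

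*Proof of the lower bound.* Let $U_m$ be uniform on $\{1,\dots,m\}$, and let $J$ be the largest integer with $W=2^{J+1}\le\sqrt L$. With sums over $m=2,4,\dots,2^J$, put
$$\omega=\frac12U_{2^J}*\delta_{-2^J}+\frac1{2J}\sum_mU_m*\delta_{-m},\qquad\beta=\frac1{4J}\sum_mU_m*(\delta_0-2\delta_{-m}+\delta_{-2m}).$$
Both $\omega$ and $\omega+\beta$ are probability measures with the required supports, and $\kappa=1/4$. For $|u|\le\pi$ and $m\ge2$, the formula $|\widehat U_m(u)|=|\sin(mu/2)|/|m\sin(u/2)|$ gives
$$|\widehat U_m(u)|\le\frac{\pi}{m|u|},\qquad1-|\widehat U_m(u)|\ge c\min(1,m^2u^2).$$
Therefore
$$|\widehat\beta(u)|\le\frac1J\sum_m\min\Big(m^2u^2,\frac\pi{m|u|}\Big)\le\frac CJ\min(1,4^Ju^2)\le\frac CJ\big(1-|\widehat\omega(u)|\big).$$
So (5) holds with $\rho=cJ$. Since $L$ is large, we also have $\rho\ge\max(2,\sqrt{\log L})$ and $W\le e^{\rho^2}$.

Apply Proposition 1 with $\eta=12\sqrt\varepsilon$. Given $\nu_\pm$, let $Y_\pm$ be compound Poisson with Lévy measure $\tau\nu_\pm$, where $\tau=\eta/16$. Let $Z$ be an independent standard normal vector and set
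$$X_\pm=Z+\lambda\big(Y_\pm-\tfrac12\mathbf 1\big),\qquad\lambda=C\log(d/\varepsilon).$$
The marginal densities of $X_\pm$ are at most $1$. By (6), $\mathsf E|X_\pm|\le d+3\lambda W\le\varepsilon L/10$. Hence the laws belong to $\mathcal P(L,\varepsilon)$. As $\|\nu_\pm\|\le2$, the modulus of the characteristic function is $e^{-\|u\|_2^2/2}$ times a factor in $[e^{-4\tau},1]$. This gives the statement about $p$.

The vector $Y_\pm$ has integer coordinates. Considering the event $|Z|\le\lambda/4$, we find
$$|\mathsf Eg(X_\pm)-\mathsf P(Y_\pm\le0)|\le e^{-\lambda/4}+2de^{-\lambda^2/32}\le\varepsilon .$$
A union bound over the jumps, and the event that there is exactly one jump, give
$$\tau\nu_\pm(x\not\le0)-4\tau^2\le\mathsf P(Y_\pm\not\le0)\le\tau\nu_\pm(x\not\le0).$$
Hence, for all realizations of $\nu_+$ and $\nu_-$,
$$\mathsf Eg(X_-)-\mathsf Eg(X_+)\ge\tfrac78\tau\eta-4\tau^2-2\varepsilon>3\varepsilon .$$
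The characteristic function of $X_\pm$ at $z\in\mathbb C^d$ is a known function of $\widehat\nu_\pm(\lambda z)$ and $\widehat\nu_\pm(0)$. An algorithm with error $\varepsilon$ must therefore have $n+1>\rho^{c\sqrt{d\log(1/\eta)}}$. This proves the claim. $\square$

**Remark 3.** For these hard laws, the independence sampler for $p$ with a standard normal proposal is within total variation distance $2^{-t}$ of $p$ after $t$ steps from any starting point, see Mengersen and Tweedie (1996). So even uniform ergodicity in the Fourier domain, at a rate independent of $d$, does not make integration tractable.

**Remark 4.** Suppose a procedure simulates $\mu$ within total variation distance $\varepsilon$. Running it $\lceil\varepsilon^{-2}\rceil$ times estimates the distribution function with error $2\varepsilon$. The lower bound therefore also applies to simulation from a characteristic function.

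### 4.3. Stable distributions

A shifted symmetric $\alpha$-stable law has characteristic function
$$\widehat\mu(u)=\exp\big(i\langle x_0,u\rangle-\psi(u)\big),\qquad\psi(u)=\int|\langle u,\theta\rangle|^\alpha\,\Gamma(d\theta).$$
For $\alpha=2$, the law is determined by $x_0$ and $d(d+1)/2$ values of $\psi$. We show that the situation is different for every $\alpha<2$. In this subsection the algorithm knows $x_0$ and requests values of $\psi$ at Euclidean unit vectors. Each answer may have an arbitrary error of at most $2^{-b}$, where $b\ge1$. Constants may depend on $\alpha$.

**Theorem 3.** *Fix $0<\alpha<2$ and either function $g$ in (4). Let $d\ge C$, $e^{-cd}\le\varepsilon\le1/d$ and $L\ge(d/\varepsilon)^C$. If an algorithm with $n$ requests has error $\varepsilon$ on all such laws in $\mathcal P(L,\varepsilon)$, then*
$$nb\ge\exp\big(c\sqrt{d\log(1/\varepsilon)}\big).$$

*Proof. Step 1: the spectral measures.* Take
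$$\omega=\tfrac12(\delta_{-1}+\delta_0),\qquad\beta=\tfrac1{16}(\delta_{-1}-2\delta_0+\delta_1).$$
Condition (5) holds with $W=1$ and $\rho=2$, since $|\cos t|+\frac12\sin^2t\le1$. Apply Proposition 1 with $\eta=\varepsilon^{c_3}$, where $c_3$ is small. Let $\nu'_\pm=\nu_\pm*\mathcal N(0,\delta^2\mathrm I)$ with $\delta=(\eta/d)^C$. By (6), $\int(1+|\theta|^2)\,\nu'_\pm(d\theta)\le C$.

Put $G(\theta)=(\max_i\theta_i)_+^\alpha+(\max_i(-\theta_i))_+^\alpha$. On $\{-1,0,1\}^d$ we have $G=\mathbf 1_{\{x\not\le0\}}+1-\mathbf 1_{\{x\ge0\}}$. Each law $(\omega+s\beta)^{\otimes d}$ gives mass at most $2^{-d}$ to $\{x\ge0\}$, so $\sigma(G)\ge\eta-2^{-d}$.

Passing from $\sigma_\pm$ to $\nu_\pm$ changes the integral of $G$ by at most $\eta/8$, by (6). The smoothing changes it by at most $C(d\delta)^{\min(\alpha,1)}\le\eta/8$. Thus, for all realizations,
$$\nu'_+(G)-\nu'_-(G)\ge\eta/3.\tag{7}$$

*Step 2: the expectations.* We drop the subscript $\pm$. Let $Y$ be symmetric stable, with Lévy measure $\Pi$ equal to the image of $\tau\nu'(d\theta)\,\alpha|v|^{-1-\alpha}dv$ under $(\theta,v)\mapsto v\theta$. Then $\Pi(\max_ix_i>y)=\tau y^{-\alpha}\nu'(G)$ for $y>0$.

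Let $0<\zeta,\zeta'<1/4$. Jumps with $|x|>\zeta$ have total intensity at most $C\tau\zeta^{-\alpha}$. Let $Y'$ be the sum of the other jumps. Given these jumps up to sign, each coordinate of $Y'$ is a Rademacher series. The sub-Gaussian maximal inequality yields
$$\mathsf E|Y'|^2\le C\log d\int_{|x|\le\zeta}|x|^2\,\Pi(dx)\le C\tau\zeta^{2-\alpha}\log d .$$
Discard the event $|Y'|>\zeta'$ and the event that there are two or more large jumps. For $y\in[1/2,1]$ we obtain
$$\big|\mathsf P(\max_iY_i>y)-\tau y^{-\alpha}\nu'(G)\big|\le C\tau\Big(\zeta'+\frac{\zeta^{2-\alpha}\log d}{\zeta'^2}+\tau\zeta^{-2\alpha}\Big).$$
Choose $\zeta'$, then $\zeta$, then $\tau$ as sufficiently high fixed powers of $\eta/\log d$. The right side is then at most $\tau\eta/100$. Since $\varepsilon\le1/d$, for small $c_3$ and large $d$ we also have $\tau\eta\ge\sqrt\varepsilon$.

Let $X=\varepsilon^{-2}(Y-\mathbf 1)$. For both integrands,
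$$(1-e^{-1/\varepsilon})\,\mathbf 1_{\{\max_iY_i\le1-\varepsilon\}}\le g(X)\le\mathbf 1_{\{\max_iY_i\le1\}} .$$
Together with (7), this gives $\mathsf Eg(X_-)-\mathsf Eg(X_+)\ge\tau\eta/4>2\varepsilon$.

We have $\|\nu_\pm\|\ge\eta/2$, so the $\alpha$-th power of the scale of each $Y_i$ lies between $c\tau\eta\delta^\alpha$ and $C$. Hence the law of $X$ belongs to $\mathcal P(L,\varepsilon)$ for $L\ge(d/\varepsilon)^C$.

*Step 3: simulation of the requests.* At a Euclidean unit vector $u$, the exponent of $X$ is
$$\psi(u)=c_\alpha\tau\varepsilon^{-2\alpha}\int F(\langle u,x\rangle)\,\nu(dx),\qquad F(y)=\mathsf E|y+\delta Z_1|^\alpha ,$$
where $Z_1$ is standard normal. On the support of $\nu$ we have $|\langle u,x\rangle|\le(d/\varepsilon)^C$.

As a Gaussian convolution, $F$ is entire and satisfies $|F(z)|\le e^{1/2}F(\operatorname{Re}z)$ for $|\operatorname{Im}z|\le\delta$. Bernstein's theorem states that a function analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ is within $2M\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$. After rescaling, it applies here with $\varrho-1\ge(\varepsilon/d)^C$. So replacing $F$ by a polynomial of degree $k\le b(d/\varepsilon)^C$ changes $\psi(u)$ by at most $2^{-b-1}$.

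In this polynomial, replace $y$ by $(e^{i\vartheta y}-1)/(i\vartheta)$ with $\vartheta$ sufficiently small. A valid answer to the request can then be computed from the values $\widehat\nu(j\vartheta u)$, $0\le j\le k$.

By Proposition 1, $n(k+1)>2^{c\sqrt{d\log(1/\eta)}}$. In the stated range of $\varepsilon$, the factor $(d/\varepsilon)^C$ is absorbed by decreasing the constant in the exponent. $\square$

## 5. Discussion

The worst-case cost of integration from a characteristic function is governed by the approximability of the integrand in the Wiener norm. Heavy tails do not affect the general upper bound, and neither damping nor fast mixing in the Fourier domain defeats the lower bounds.

The lower bounds concern methods that access the law only through its characteristic function. They leave room for faster methods that use a parametric form, low tensor rank or a direct sampler. We count evaluations only: the estimator of Theorem 2 is explicit, but we do not claim that step 2 of Algorithm 1 can be done in polynomial time. We have also not determined whether the factor $d\,\ell^4$ between the two bounds of Theorem 1 can be reduced, or whether Theorem 3 holds for exact evaluations.
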